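# Reconstruction in the Labeled Stochastic Block Model from Few Labels: A Sharp Threshold for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the labeled stochastic block model with two communities, edge labels can make reconstruction possible when the graph alone does not. We ask what remains possible when the graph is given, but only an arbitrarily small fraction of the labels may be read, in $r$ batches.

Let $d$ be the average degree, and let $\theta$ be the correlation that a random label induces between the endpoints of its edge. Set $p_0=2$ and define $p_{i+1}$ by $d\,\|\theta\|_{p_i}^{p_{i+1}}=1$. We prove that correlated reconstruction in $r$ rounds is possible in polynomial time if $p_r>4$, and is information-theoretically impossible if $p_r<4$. Unless all labels are equally reliable, each additional round strictly improves the threshold. The thresholds converge to $d\|\theta\|_4^4=1$. When no label is noiseless, we show that this limit is the threshold for fully sequential reading.

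## 1 Introduction

### 1.1 Motivation

In the labeled stochastic block model [10], each edge of a sparse random graph carries a label whose law depends on whether its endpoints lie in the same community. Lelarge, Massoulié and Xu [13] give label $\ell$ a weight $\theta(\ell)$, equal to the correlation between the two endpoint types given that label. Reconstruction is then governed by $\tau=d\|\theta\|_2^2$, where $d$ is the average degree and the norm refers to a random label.

This theory assumes that every label is available. Often the graph is cheap and the labels are not. A mail log shows who wrote to whom, but someone has to read a message to classify it. Such work is ordered in batches, so both the number of labels and the number of batches are costs.

### 1.2 Label-Scarce Regime

We study the case where reconstruction is impossible from the graph alone but $\tau>1$. The statistician sees the whole graph on $n$ vertices and may read $\epsilon n$ labels, where $\epsilon$ is an arbitrarily small constant.

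Reading labels at random then fails. It produces another labeled block model whose parameter is below one, and [13, Theorem 5] applies. A strategy must therefore concentrate on a well-chosen part of the graph. With several rounds, it can also concentrate on places where the earlier labels turned out to be reliable. We determine exactly what each round is worth.

### 1.3 Main Results

With $p_0=2$ and $d\,\|\theta\|_{p_i}^{p_{i+1}}=1$, we show the following.

(1) If $p_r>4$, a polynomial-time strategy with $r$ rounds finds a correlated partition for every $\epsilon>0$.

(2) If $p_r<4$ and $\epsilon$ is small, no strategy with $r$ rounds does so, whatever its running time.

(3) If $d\|\theta\|_4^4>1$, finitely many rounds suffice. If $d\|\theta\|_4^4<1$, no label is noiseless and $\epsilon$ is small, then even reading labels one at a time fails.

For one round the threshold is $\tau=\sqrt d$. Later thresholds depend on higher moments of $\theta$, and are not determined by $\tau$ and $d$.

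A special case concerns percolation. Suppose each edge of $\mathcal G(n,d/n)$ is open with probability $f$. The threshold for finding an open cluster of linear size, by testing an arbitrarily small fraction of the edges in $r$ rounds, is $f=d^{-2^{-1/r}}$.

### 1.4 Related Work

The threshold of the unlabeled model was established in [14, 15, 16]. For labeled graphs, the threshold $\tau=1$ was conjectured in [10]. The converse was proved in [13], and weighted non-backtracking matrices give the positive direction [17].

Yun and Proutière [19] compare random and adaptive sampling of vertex pairs when the error must vanish. Exact recovery from noisy neighborhood queries is studied in [3], and queries of vertex types in [6].

The closest work is that of Wan and Xu [18], on detecting planted signs on a hidden union of matchings. With branching number $\kappa$ and sign correlation $\rho$, they show that a sublinear number of queries suffices when $\kappa\rho^4>1$. Their lower bound is of order $\sqrt{n\log n}$. Their detector uses collisions in a growing search tree, an idea that goes back to [7] and that we also use. All their labels are equally reliable. In that case our thresholds all reduce to the same fourth-power condition, and rounds play no role. To our knowledge, the hierarchy of thresholds for unequal reliabilities is new, as are the converses for a known graph.

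Our decoder follows the cut-norm analysis of [8] and [13, Theorem 2]. Our converses use the reduction to trees from [13, 15] and the tree bound of [5]. Lemma 5 is a weighted random-graph relative of the bounds on small subgraphs of Ramanujan graphs in [11, 12]. Its proof splits paths at a turning point, as in Haagerup's inequality [9], after covering a sparse graph by forest-like pieces, in the spirit of [2].

### 1.5 Outline

Section 2 defines the model and the reading strategies. Section 3 states the results, and Section 4 proves them. Section 5 lists the cases left open. The appendices contain the proofs of four lemmas.

## 2 Model and Notation

The types $\sigma_u\in\{\pm1\}$, $u\in[n]$, are independent and uniform. Given the types, each pair is joined independently, with probability $a/n$ if its types agree and $b/n$ otherwise. The label $L_e$ of an edge $e$ is drawn from $\mu$ in the first case and from $\nu$ in the second. The label set $\mathcal L$ is finite, and $a,b,\mu,\nu$ are fixed and known. Discarding labels that never occur, put

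$$
d=\frac{a+b}2,\qquad \pi(\ell)=\frac{a\mu(\ell)+b\nu(\ell)}{a+b},\qquad \theta(\ell)=\frac{a\mu(\ell)-b\nu(\ell)}{a\mu(\ell)+b\nu(\ell)},\qquad \theta_0=\frac{a-b}{a+b}.
$$

Then $\theta_0=\sum_\ell\pi(\ell)\theta(\ell)$ and

$$
\mathbb P\{uv\in E(G),\ L_{uv}=\ell\mid\sigma\}=\frac dn\,\pi(\ell)\big(1+\theta(\ell)\sigma_u\sigma_v\big).\tag{1}
$$

Write $\|\theta\|_p=(\sum_\ell\pi(\ell)|\theta(\ell)|^p)^{1/p}$ and $\tau=d\|\theta\|_2^2$. Throughout we assume

$$
d\theta_0^2<1<\tau,\qquad |\theta|\not\equiv1.
$$

In particular $d>1$. Define

$$
F(p)=\frac{\log d}{\log(1/\|\theta\|_p)},\qquad p_0=2,\qquad p_{i+1}=F(p_i).
$$

The function $F$ is continuous and nondecreasing, and $F(p)>p$ if and only if $d\|\theta\|_p^p>1$. Hence $p_0<p_1\le p_2\le\cdots$. If $|\theta|$ is not constant, then $F$ and $(p_i)$ are both strictly increasing.

**Definition 1.** An *$r$-round strategy with budget $\epsilon$* chooses disjoint sets $E_1,\dots,E_r\subset E(G)$ of total size at most $\epsilon n$. The *transcript* $\mathcal F_i$ consists of $G$, the strategy's private randomness, and the labels on $E_1\cup\dots\cup E_i$. The set $E_i$ is a function of $\mathcal F_{i-1}$, and the output $\hat\sigma\in\{\pm1\}^n$ is a function of $\mathcal F_r$. A *sequential strategy* reads one label per round, for at most $\epsilon n$ rounds.

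As in [13], the overlap is $Q=|\langle\sigma,\hat\sigma\rangle|/(2n)$. We write a.a.s. for "with probability tending to one as $n\to\infty$".

**Definition 2.** We say that *$r$ rounds suffice* if, for every $\epsilon>0$, there are $\delta>0$ and an $r$-round strategy with budget $\epsilon$ such that $Q\ge\delta$ a.a.s. We say that *$r$ rounds fail* if, for some $\epsilon>0$, every $r$-round strategy with budget $\epsilon$ has $Q\to0$ in probability.

**Notation.** For $y\in\mathbb R^n$, put $\bar y=\frac1n\sum_uy_u$ and $\|y\|^2=\frac1n\sum_uy_u^2$. A quantity is $o_k(1)$ if its absolute value tends to zero under $\lim_{k\to\infty}\limsup_{n\to\infty}$.

Let $B_R(u)$ be the subgraph induced by the vertices within distance $R$ of $u$. All paths are self-avoiding, and $N_R(u)$ counts the paths of length at most $R$ from $u$. For edge weights $w\ge0$ and a path $P$, put $w(P)=\prod_{e\in P}w(e)$, and define

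$$
(T_w^{(R)}y)_u=\sum_{P\text{ of length }R\text{ from }u}w(P)\,y_{\mathrm{end}(P)}.
$$

We use the standard local limit (see [15] and [13, Lemma 2]). The balls of fixed radius around finitely many uniform vertices converge to independent Poisson($d$) Galton–Watson trees, along whose edges the types are broadcast with correlation $\theta_0$. All moments of $N_R(u)$ are bounded in $n$. Consequently, for fixed $R$ and $p$, a.a.s.

$$
\frac1n\sum_uN_R(u)^p\le C_pd^{pR},\qquad \#\{u:\operatorname{dist}(u,X)\le R\}\le Cd^R\sqrt{|X|\,n}\quad\text{for all }X\subset[n].\tag{2}
$$

The second bound follows from the first by Cauchy–Schwarz, and the constants do not depend on $R$. The local quantities below are bounded by polynomials in path counts. Events of probability $o(1)$ therefore change their expectations by $o(1)$, which we use without comment.

## 3 Main Theorems

### 3.1 Seeded Exploration

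The strategy grows disjoint trees from a sparse set of seeds.

1. In each round, extend the trees until they occupy a small fraction of the graph, and read the new labels.
2. After every round but the last, keep only the branches whose labels have a prescribed reliable composition. This makes room for further growth.
3. In the last round, also read the edges between the final leaves. Use them to align the signs of the trees.

**Theorem 1.** *If $p_r>4$, then $r$ rounds suffice, and the strategy runs in polynomial time.*

### 3.2 Converse Result

A general strategy need not grow trees. It may choose each batch by a global search, or connect pieces from different rounds in any order. None of this improves the threshold.

**Theorem 2.** *If $p_r<4$, then $r$ rounds fail.*

The proof bounds the information about a vertex by a sum over paths. The squared correlation along a path is at most a geometric mean of $r$ other path weights. The $j$th of these has a subcritical sum because only few edges are read in the first $j$ rounds. The recursion for $p_r$ is the condition that makes this interpolation possible.

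### 3.3 Sequential Strategies

**Theorem 3.** *Assume $\max_\ell|\theta(\ell)|<1$. If $d\|\theta\|_4^4<1$, then there is $\epsilon>0$ such that every sequential strategy with budget $\epsilon$ has $Q\to0$ in probability.*

Theorem 2 is proved by induction on the number of rounds, so it does not cover a number of rounds that grows with $n$. For Theorem 3 we replace path sums by quadratic variations of posterior martingales.

### 3.4 The Hierarchy of Thresholds

**Corollary 1.** *If $d\|\theta\|_4^4>1$, then finitely many rounds suffice. Moreover, let $a=b=d$, and fix $\mu,\nu$ with $|\theta|$ not constant. There are critical degrees*

$$
\|\theta\|_2^{-4}=d_1>d_2>d_3>\cdots,\qquad \lim_{r\to\infty} d_r=\|\theta\|_4^{-4},
$$

*such that $r$ rounds suffice for $d>d_r$ and fail for $d<d_r$.*

*Proof.* If $d\|\theta\|_4^4>1$, then $F(p)>p$ on $[2,4]$, so some $p_r$ exceeds $4$. If $d\|\theta\|_4^4<1$, then $F(4)<4$, so every $p_r$ is below $4$.

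For $r\ge1$, the number $p_r$ is continuous, strictly increasing and unbounded as a function of $d$, and it equals $2$ when $\tau=1$. Let $d_r$ solve $p_r=4$. Since $p_{r+1}>p_r$, we have $d_{r+1}<d_r$. The first paragraph identifies the limit, and Theorems 1 and 2 give the rest. ∎

**Corollary 2.** *Let $G\sim\mathcal G(n,d/n)$ be known, and let each edge be open independently with probability $f\in(1/d,1)$. Suppose $\epsilon n$ edges may be tested, in $r$ rounds.*

- *If $f>d^{-2^{-1/r}}$, then for every $\epsilon>0$ one can a.a.s. find a connected set of tested open edges of linear size.*
- *If $f<d^{-2^{-1/r}}$ and $\epsilon$ is small, then under any strategy the largest such set has size $o(n)$ in probability.*

*Proof.* Draw independent uniform types. Label an open edge $uv$ by $\sigma_u\sigma_v$, and a closed edge by $0$. Then $\theta_0=0$ and $\|\theta\|_p=f^{1/p}$, so $p_r=2(\log d/\log(1/f))^r$.

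Given the transcript, the types on the components of tested open edges are known up to independent uniform signs. If the largest component has $xn$ vertices, then $\mathbb E[Q^2\mid\mathcal F_r]\le x/4$, while overlap $x/2-o(1)$ is achievable. Apply Theorems 1 and 2. ∎

For example, when $f=0.1$ the critical degrees for one, two and three rounds are $100$, about $26.0$ and about $18.2$. Their limit is $10$.

## 4 Proofs

### 4.1 Proof of Theorem 1

**Parameters.** Put $q_i=p_{r-i}$, so that $q_r=2$ and $\|\theta\|_{q_i}=d^{-1/q_{i-1}}$. For $1\le i<r$, define

$$
\pi_i(\ell)=\frac{\pi(\ell)|\theta(\ell)|^{q_i}}{\|\theta\|_{q_i}^{q_i}},\qquad I_i=\sum_\ell\pi_i(\ell)\log_d\frac{\pi_i(\ell)}{\pi(\ell)},\qquad J_i=-\sum_\ell\pi_i(\ell)\log_d|\theta(\ell)|.
$$

Then $I_i\ge0$ and $J_i=1/q_{i-1}-I_i/q_i$. Set $\kappa_1=1$ and $\kappa_{i+1}=\kappa_iI_i$. Since $\kappa_iJ_i=\kappa_i/q_{i-1}-\kappa_{i+1}/q_i$, telescoping gives

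$$
\sum_{i<r}\kappa_iJ_i+\frac{\kappa_r}{q_{r-1}}=\frac1{p_r}.\tag{3}
$$

Fix $0<\zeta<1-4/p_r$. Let $k$ be a large constant, and put $k_i=\lfloor\kappa_ik\rfloor$ and $\eta=d^{-(1+\zeta)k}$.

Extend $\pi$ and $\theta$ multiplicatively to words $\omega$ over $\mathcal L$. For $i<r$, fix an empirical distribution of words of length $k_i$ that is within $O(1/k)$ of $\pi_i$ and has the same support. Let $\Omega_i$ be the set of words with that distribution. If $\kappa_i=0$, it consists of the empty word. By Stirling's formula, as $k\to\infty$,

$$
\pi(\Omega_i)=d^{-k_iI_i+o(k)},\qquad |\theta(\omega)|=d^{-k_iJ_i+o(k)}\quad\text{for }\omega\in\Omega_i.\tag{4}
$$

**Exploration.** The first $\lfloor\eta n\rfloor$ vertices are the seeds. Initially they are the only active vertices and the only visited ones. In one *step*, every unvisited vertex with an active neighbor becomes visited. Those with exactly one active neighbor take it as their parent, and they replace the active set. A step does not use labels.

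In round $i$, perform $k_i$ steps and read the new parent edges. If $i<r$, keep active only the vertices whose last $k_i$ parent edges spell a word in $\Omega_i$. In round $r$, let $\Pi$ be the final active set, and also read all edges inside $\Pi$. For an active vertex $v$, let $v^\circ$ be its seed and $\omega_v$ the word from $v^\circ$ to $v$. Put $m_v=\theta(\omega_v)$.

Let $x_t$ be the limiting density of the active set entering step $t+1$. Put $z_0=1-\eta$, $z_{t+1}=z_te^{-dx_t}$ and $c_t=z_1\cdots z_t$. We claim that after $t$ steps, up to $o(n)$ in probability, the following hold.

- There are $z_tn/2$ unvisited vertices of each type.
- For each word $\omega\in\mathcal L^t$ that has survived the selections, the number of active $v$ with $\omega_v=\omega$, $\sigma_{v^\circ}=\xi$ and $\sigma_v=\xi'$ is

$$
\tfrac n4\,\eta\,c_t\,d^t\,\pi(\omega)\big(1+\theta(\omega)\xi\xi'\big).\tag{5}
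$$

This is clear at $t=0$. The pairs examined in a step have not been examined before, so given $\sigma$ and the past, the unvisited vertices behave independently. By (5), the active set is balanced between the two types. Each unvisited vertex therefore has asymptotically Poisson($dx_t$) active neighbors. By (1), an unvisited vertex of type $\xi''$ becomes active with word $\omega\ell$ and seed type $\xi$ with limiting probability

$$
\tfrac12e^{-dx_t}\,\eta\,c_t\,d^{t+1}\pi(\omega\ell)\big(1+\theta(\omega\ell)\xi\xi''\big).
$$

The law of large numbers completes the induction.

By (4) and (5), round $i$ starts with active density at most $d^{-(\zeta+\kappa_i)k+o(k)}$, and the density never exceeds $d^{-\zeta k+o(k)}$. There are $O(k)$ steps, so $c_t\to1$ uniformly as $k\to\infty$.

No pair inside $\Pi$ is examined during the exploration. Given $\sigma$ and the exploration, these pairs are therefore independent with law (1). For large $k$, the total number of labels read is thus a.a.s. below $\epsilon n$. The strategy stops if it would exceed this budget.

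By (5), both $\frac1n\sum_{v\in\Pi}m_v^2$ and $\frac1n\sum_{v\in\Pi}m_v\sigma_{v^\circ}\sigma_v$ converge in probability to the same constant $M$. By (3) and (4),

$$
M=d^{-\zeta k+o(k)}\,\|\theta\|_2^{2k_r}\prod_{i<r}d^{-2k_iJ_i}=d^{-(\zeta+2/p_r)k+o(k)}.
$$

Hence

$$
M^2/\eta=d^{(1-\zeta-4/p_r)k+o(k)}\to\infty.\tag{6}
$$

**Decoding.** Let $A$ be the adjacency matrix of $G$. For sign vectors $x,y$ indexed by the seeds, put

$$
W(x,y)=\sum_{u\ne v\in\Pi}x_{u^\circ}y_{v^\circ}m_um_v\Big(A_{uv}\theta(L_{uv})-\frac{d\theta_0}n\Big),\qquad X(x)=\sum_{v\in\Pi}x_{v^\circ}m_v\sigma_v.
$$

Condition on $\sigma$ and the exploration. By (1), $W(x,y)$ has mean $\frac\tau nX(x)X(y)+O(1)$. It is a sum of bounded independent terms, one for each unordered pair, with total variance at most $CM^2n$. Bernstein's inequality and a union bound over at most $4^{\eta n}$ pairs $(x,y)$ give, a.a.s.,

$$
\max_{x,y}\Big|W(x,y)-\frac\tau nX(x)X(y)\Big|\le\Delta:=C(M\sqrt\eta+\eta)\,n,
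$$

where $C$ does not depend on $k$. Taking $x$ to be the types of the seeds shows that $X^*:=\max_x|X(x)|\ge(M-o(1))n$.

Alon and Naor [1] give a polynomial-time algorithm that, for any real bilinear form, finds sign vectors attaining at least an absolute fraction $c_0>0$ of its maximum over sign vectors. For the resulting $x,y$,

$$
\frac\tau n|X(x)|\,X^*\ge c_0\frac\tau n(X^*)^2-2\Delta.
$$

By (6), this gives $|X(x)|\ge c_0Mn/2$ a.a.s. when $k$ is large.

Finally, draw the $\hat\sigma_v$ independently, with mean $x_{v^\circ}m_v$ for $v\in\Pi$ and mean zero otherwise. Then $\langle\hat\sigma,\sigma\rangle=X(x)+o(n)$ in probability, so $Q\ge c_0M/5$ a.a.s. ∎

### 4.2 Proof of Theorem 2

Given a transcript, put $\theta_e=\theta(L_e)$ if $e$ has been read, and $\theta_e=\theta_0$ otherwise. Put $\Theta(e)=\theta_e^2$. The *broadcast measure* on a subtree of $G$ is the law of types proportional to $\prod_{xy}(1+\theta_{xy}\sigma_x\sigma_y)$. Under it, the edge products $\sigma_x\sigma_y$ are independent, with means $\theta_{xy}$.

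Suppose $B_k(u)$ is a tree, rooted at $u$. For $x\in B_k(u)$, let $m^{(k)}_{u,x}$ be the mean of $\sigma_x$ under the broadcast measure on the subtree below $x$, given the true types of its vertices at distance $k$ from $u$. Put $m_u^{(k)}=m_{u,u}^{(k)}$. If $B_k(u)$ is not a tree, set these quantities to zero.

From now on, $u$ denotes a uniform vertex whenever it appears inside an expectation. Lemmas 1–4 are proved in the appendices.

**Lemma 1.** *Fix $k$. There is a law $\mathbb P'$, within $o(1)$ of the true law in total variation and with the same marginal on $(u,G)$, with the following property. Let $\mathcal F$ be any transcript, where the reading rule may depend on $u$. If $B_k(u)$ is a tree, then given $u$, $\mathcal F$ and all types at distance at least $k$ from $u$, the types on $B_k(u)$ follow the broadcast measure conditioned on the types at distance $k$.*

Call a transcript $\mathcal F$ *free* if the following holds for all fixed $R$ and $h$. Given $\mathcal F$ and $h$ independent uniform vertices, the types on their $R$-balls follow independent broadcast measures, up to $o(1)$ in expected total variation.

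Freeness has two consequences. First, by (1), the unread labels in these balls are asymptotically i.i.d. with law $\pi$ given $\mathcal F$. Second, $Q\to0$ in probability for every output based on $\mathcal F$. Indeed, for independent uniform $u,v$,

$$
\mathbb EQ^2\le\tfrac14\,\mathbb E\big|\mathbb E[\sigma_u\sigma_v\mid\mathcal F,u,v]\big|.\tag{7}
$$

**Lemma 2.** *Let $\mathcal F$ be $\mathcal F_0$, or let it be obtained from a free transcript by one more round. If $\mathbb E(T_\Theta^{(k)}\mathbf 1)_u=o_k(1)$, then $\mathcal F$ is free. Moreover, for each fixed $R\ge0$,*

$$
\mathbb E\min\Big\{1,\sum_{x:\operatorname{dist}(u,x)=R}|m^{(k)}_{u,x}|\Big\}=o_k(1).\tag{8}
$$

For $\mathcal F_0$, the expected path sum tends to $(d\theta_0^2)^k$. So $\mathcal F_0$ is free and satisfies (8).

We next describe the weights whose path sums can be controlled. Let $0<\lambda<1$. A random weighting $w:E(G)\to[0,1]$ is *$\lambda$-light* if there is a sequence $\beta_s$, decaying faster than every exponential, such that for each fixed $s$, a.a.s.

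$$
\#\{g:(T^{(s)}_{w^2}\mathbf 1)_g>\lambda^s\}\le\beta_sn.
$$

**Lemma 3.** *Let $j\ge0$. Let sets $E_1,\dots,E_j$ of any size be read in successive rounds, and suppose $\mathcal F_0,\dots,\mathcal F_{j-1}$ are free. Let $\phi_i:\mathcal L\to[0,d]$ satisfy $\sum_\ell\pi(\ell)\phi_i(\ell)\le1$. Put $\phi_e=\phi_i(L_e)$ for $e\in E_i$, and $\phi_e=1$ for all other edges. If $0<\lambda'<\lambda<1$ and $w(e)^2\le\lambda'\phi_e/d$ for all $e$, then $w$ is $\lambda$-light, with $(\beta_s)$ depending only on $\lambda'/\lambda$.*

Given $\lambda$, fix an integer $K\ge1$ with

$$
(K+2)^2(2d/\lambda)^2\lambda^{(K+1)/2}\le\tfrac12,\tag{9}
$$

and put $R_s=(K+1)s$. Call $u$ *good at scale $s$* if

$$
N_s(g)\le(2d)^s\ \text{ for all }g\in B_{R_s}(u),\qquad (T^{(s)}_{w^2}\mathbf 1)_g\le\lambda^s\ \text{ for all }g\in B_{Ks}(u).
$$

This depends only on $G$ and the weights in $B_{R_s}(u)$.

**Lemma 4.** *Let $w$ be $\lambda$-light, let $D\ge1$, and let $0\le\vartheta<1/d$. Let $s_0$ be the least integer with $2D\sum_{s\ge s_0}4^{-s}\le1/4$. Let $U_s$ be the set of vertices whose first good scale in $[s_0,\infty)$ is $s$. There is $\epsilon_0>0$, depending only on the model and on $D,\vartheta,\lambda,(\beta_s)$, with the following property.*

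*Let $S$ be a random set of at most $\epsilon_0n$ edges. Let $y^{(k)}$, $k\ge1$, be random vectors with $0\le y^{(k)}_u\le DN_k(u)$. Suppose that*

*(a) $y_u^{(k)}\le D\vartheta^R\,(T_1^{(R)}y^{(k-R)})_u$ whenever $1\le R<k$ and $B_R(u)$ contains no edge of $S$;*

*(b) $\displaystyle\mathbb E\|y^{(k)}\|^2\le D\sum_{s\ge s_0:\,R_s<k}\mathbb E\big\|\mathbf 1_{U_s}T_w^{(R_s)}y^{(k-R_s)}\big\|^2+o_k(1)$.*

*Then $\mathbb E\|y^{(k)}\|^2=o_k(1)$.*

No independence is assumed among $G$, $w$, $S$ and the $y^{(k)}$. For Theorem 2 we need only the following case.

**Lemma 5.** *If $w$ is $\lambda$-light and $w\le\vartheta<1/d$ outside a set of at most $\epsilon_0n$ edges, then $\mathbb E(T_w^{(k)}\mathbf 1)_u=o_k(1)$.*

*Proof.* Apply Lemma 4 with $y^{(k)}=T_w^{(k)}\mathbf 1$ and $D=1$. Splitting a path gives $y^{(k)}\le T_w^{(R)}y^{(k-R)}$, which implies (a).

It also gives (b), apart from the vertices that lie in no $U_s$ with $R_s<k$. These vertices are not good at the largest such scale. By lightness and (2), their density decays faster than every exponential in $k$. By Cauchy–Schwarz and (2), they contribute $o_k(1)$. ∎

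We now prove, by induction on $r$, that if $p_r<4$ then $\mathcal F_r$ is free for every strategy with a small enough budget. By (7), this proves the theorem. The case $r=0$ was shown above. Since $(p_i)$ is nondecreasing, we may assume that $\mathcal F_0,\dots,\mathcal F_{r-1}$ are free.

**Exponents.** For a small $\zeta>0$, put $q_r=2$, put $q_{i-1}=F(q_i)+\zeta$ for $2\le i\le r$, and put $q_0=4$. By the continuity and monotonicity of $F$, and since $p_r<4$,

$$
4=q_0\ge q_1\ge\dots\ge q_r=2,\qquad F(q_i)<q_{i-1}\quad(1\le i\le r).
$$

Hence there is $\gamma\in(0,1)$ such that

$$
\|\theta\|_{q_i}^2\le\gamma\,d^{-2/q_{i-1}}\quad(1\le i\le r),\qquad \theta_0^2\le\gamma/d.\tag{10}
$$

Put $\phi_i=|\theta|^{q_i}/\|\theta\|_{q_i}^{q_i}$, which has mean one under $\pi$. We claim that $\phi_i\le d$ for small $\zeta$. If $|\theta|$ is constant, then $\phi_i=1$. Otherwise $F(p_{r-i})>p_{r-i}$, so $d\|\theta\|_{q_i}^{q_i}>1$ for small $\zeta$, and the claim follows.

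**Interpolation.** Let $\rho(e)$ be the round in which $e$ is read, with $\rho(e)=\infty$ if it is never read. Put $\phi_e=\phi_{\rho(e)}(L_e)$, with $\phi_e=1$ for unread edges. For $1\le j\le r$, define

$$
w_j(e)=\gamma\cdot\begin{cases}\sqrt{\phi_e/d},&\rho(e)<j,\\ \phi_e/\sqrt d,&\rho(e)=j,\\ \phi_e/d,&\rho(e)>j,\end{cases}\qquad\qquad \alpha_j=\frac4{q_j}-\frac4{q_{j-1}}.
$$

The $\alpha_j$ are nonnegative and sum to one. Moreover,

$$
\sum_{j\le i}\alpha_j+\frac12\sum_{j>i}\alpha_j=\frac2{q_i}\qquad(0\le i\le r).
$$

For an edge with $\rho(e)=i$, this identity and (10) give

$$
\prod_jw_j(e)^{\alpha_j}=\gamma\,\phi_e^{2/q_i}\,d^{-2/q_{i-1}}\ge\theta(L_e)^2.
$$

For an unread edge, the product is $\gamma/d\ge\theta_0^2$. Multiplying along a path $P$ and using the weighted AM–GM inequality, we get

$$
\Theta(P)\le\prod_jw_j(P)^{\alpha_j}\le\sum_j\alpha_jw_j(P).\tag{11}
$$

**Each weight is subcritical.** Obtain $\tilde w_j$ from $w_j$ by replacing $\phi_e$ with $1$ whenever $\rho(e)\ge j$. Since $E_j$ is determined by $\mathcal F_{j-1}$, so is $\tilde w_j$. We have

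$$
w_j(P)=\tilde w_j(P)\prod_{i=j}^r\ \prod_{e\in P\cap E_i}\phi_i(L_e).
$$

Take conditional expectations given $\mathcal F_{r-1},\dots,\mathcal F_{j-1}$ in turn. These transcripts are free and each $\phi_i$ has mean one. Hence, for fixed $k$,

$$
\mathbb E(T^{(k)}_{w_j}\mathbf 1)_u=\mathbb E(T^{(k)}_{\tilde w_j}\mathbf 1)_u+o(1).
$$

Apply Lemma 3 to the first $j-1$ rounds, with $\lambda'=\gamma^2$. It shows that $\tilde w_j$ is $\gamma$-light, with a sequence $(\beta_s)$ that does not depend on the strategy. Also $\tilde w_j=\gamma/d$ outside $E_1\cup\dots\cup E_j$. So for a small enough budget, Lemma 5 shows that the last display is $o_k(1)$.

By (11), $\mathbb E(T_\Theta^{(k)}\mathbf 1)_u=o_k(1)$. Lemma 2 now shows that $\mathcal F_r$ is free. ∎

### 4.3 Proof of Theorem 3

Put $\theta_*=\max_\ell|\theta(\ell)|<1$. Put $w(e)=\theta(L_e)^2$ for every edge, whether or not it is read. Let $\lambda'=\max\{d\|\theta\|_4^4,\theta_*^4\}<1$ and fix $\lambda\in(\lambda',1)$. Lemma 3, with $j=1$, $E_1=E(G)$ and $\phi_1=d\theta^4/\lambda'$, shows that $w$ is $\lambda$-light.

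Let $m_u^{(k)}(t)$ be the value of $m_u^{(k)}$ after $t$ labels have been read, and let $m_u^{(k)}(\infty)$ be its final value. Define

$$
y_u^{(k)}=\sum_{t\ge1}\big(m_u^{(k)}(t)-m_u^{(k)}(t-1)\big)^2\le4N_k(u).
$$

We check the hypotheses of Lemma 4, with $S$ the set of all edges read and $\vartheta=\theta_0^2$.

**A pathwise bound.** Suppose $B_k(u)$ is a tree and $1\le R<k$. Freeze the correlations in $B_R(u)$ at values $\theta'_e$ with $|\theta'_e|\le\theta_*$, and let the other correlations change as the strategy runs. Let $\tilde m(t)$ be the resulting mean at the root. We claim that

$$
\sum_{t\ge1}\big(\tilde m(t)-\tilde m(t-1)\big)^2\le(1-\theta_*)^{-4}\,\big(T^{(R)}_{\theta'^2}\,y^{(k-R)}\big)_u.\tag{12}
$$

A reading that changes $\tilde m$ takes place below a unique vertex $x$ at distance $R$ from $u$. Let $P$ be the path from $u$ to $x$, and write $\Delta$ for the change caused by this reading.

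In the tree recursion, the $\operatorname{artanh}$ of the mean at a vertex is the sum, over its children, of $\operatorname{artanh}(\theta'_em)$, where $m$ is the child's mean. This term is $|\theta'_e|$-Lipschitz in $\operatorname{artanh}m$, and $|\theta'_e|/(1-\theta_*^2)$-Lipschitz in $m$. Therefore

$$
|\Delta\tilde m|\le\frac{\prod_{e\in P}|\theta'_e|}{1-\theta_*^2}\,\big|\Delta m^{(k)}_{u,x}\big|.
$$

On the other hand, $m_x^{(k-R)}=(m^{(k)}_{u,x}+g)/(1+g\,m^{(k)}_{u,x})$, where $g$ is the contribution from the parent of $x$. We have $|g|\le\theta_*$, and this reading does not change $g$. Hence

$$
\big|\Delta m_x^{(k-R)}\big|\ge\frac{1-\theta_*}{1+\theta_*}\,\big|\Delta m^{(k)}_{u,x}\big|.
$$

Combining the two bounds, squaring and summing proves (12). Taking $\theta'\equiv\theta_0$ gives hypothesis (a).

**Hypothesis (b).** We use Burkholder's inequality [4]. For a martingale $(M_t)$ with finitely many steps, the quantities

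$$
\mathbb EM_\infty^4\qquad\text{and}\qquad\mathbb E\Big(M_0^2+\sum_t(M_t-M_{t-1})^2\Big)^2
$$

are within an absolute constant factor of each other.

Work under $\mathbb P'$, and include the types at distance at least $k$ from $u$ in the filtration. By Lemma 1, $m_u^{(k)}(t)$ is the posterior mean of $\sigma_u$, so it is a martingale.

Fix $s_1\ge s_0$ and let $k>R_{s_1}$. Enlarge the filtration at time zero as follows. Read all labels in $B_{R_s}(u)$ for $s=s_0,s_0+1,\dots$, and stop when $u$ is good at scale $s$ or when $s=s_1$. This is a valid reading rule, because goodness at scale $s$ uses only the labels already read.

Let $\tilde m(t)$ be the posterior mean of $\sigma_u$ in the enlarged filtration. By the inequalities of Burkholder and Jensen,

$$
\mathbb E'(y_u^{(k)})^2\le C\,\mathbb E'm_u^{(k)}(\infty)^4\le C\,\mathbb E'\tilde m(\infty)^4.
$$

For $s\le s_1$, the event $\{u\in U_s\}$ is known at time zero. On this event, Lemma 1 identifies $\tilde m$ with the process in (12), with $R=R_s$ and $\theta'^2=w$. Apply Burkholder's inequality on each of these events, and use $|\tilde m|\le1$ elsewhere. Returning to the true law, we obtain

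$$
\mathbb E\|y^{(k)}\|^2\le D\sum_{s=s_0}^{s_1}\mathbb E\big\|\mathbf 1_{U_s}T_w^{(R_s)}y^{(k-R_s)}\big\|^2+D\,\mathbb E\,\tilde m(0)^4+D\,\mathbb P\{u\text{ is not good at scale }s_1\}+o(1),
$$

where $D$ depends only on $\theta_*$.

For fixed $s_1$, the second term is $o_k(1)$, by the Lipschitz bounds above and (8) for $\mathcal F_0$. The upper limit in $n$ of the third term tends to zero as $s_1\to\infty$. Since $s_1$ is arbitrary, (b) follows.

Lemma 4 gives $\mathbb E\|y^{(k)}\|^2=o_k(1)$ for a small enough budget. By the orthogonality of martingale increments and (8),

$$
\mathbb E\,m_u^{(k)}(\infty)^2=\mathbb E\,m_u^{(k)}(0)^2+\mathbb E\,y_u^{(k)}+o(1)=o_k(1).
$$

A uniform vertex $v$ is a.a.s. outside $B_k(u)$. By Lemma 1, the right side of (7) is therefore at most $\mathbb E|m_u^{(k)}(\infty)|+o(1)$ for every $k$. Hence $\mathbb EQ^2\to0$. ∎

## 5 Conclusion

With all labels available, reconstruction is decided by the second moment of the label weight. With an arbitrarily small fraction of them, it is decided by the recursion $d\|\theta\|_{p_i}^{p_{i+1}}=1$. Away from equality, the number of rounds needed is the number of steps this recursion takes to pass from $2$ to beyond $4$.

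We have not treated the boundary cases $p_r=4$ and $d\|\theta\|_4^4=1$, and Theorem 3 excludes noiseless labels. It also remains to find the smallest sufficient budget when $p_r<4$.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.

[2] S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich and S. Vempala. Local versus global properties of metric spaces. *SODA*, 2006.

[3] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[4] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.* 37, 1966.

[5] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

[6] A. Gadde, E. En Gad, S. Avestimehr and A. Ortega. Active learning for community detection in stochastic block models. arXiv:1605.02372.

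[7] O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica* 19, 1999.

[8] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.

[9] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 1979.

[10] S. Heimlicher, M. Lelarge and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.

[11] J.-T. Hsieh, T. McKenzie, S. Mohanty and P. Paredes. Explicit two-sided unique-neighbor expanders. arXiv:2302.01212.

[12] N. Kahale. Eigenvalues and expansion of regular graphs. *J. ACM* 42, 1995.

[13] M. Lelarge, L. Massoulié and J. Xu. Reconstruction in the labeled stochastic block model. arXiv:1502.03365.

[14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

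[15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[16] E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica* 38, 2018.

[17] L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5, 2022.

[18] M. Wan and L. Xu. The $\kappa\rho^2=1$ threshold: noise breaks the birthday scale. arXiv:2612.04105.

[19] S.-Y. Yun and A. Proutière. Community detection via random and adaptive sampling. arXiv:1402.3072.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $B_k(u)$ is a tree. Condition on $u$, $G$ and the types at distance at least $k$ from $u$. The law of the remaining types is proportional to $\prod_{xy\in B_k(u)}(1+\theta_0\sigma_x\sigma_y)$, multiplied by one factor for each non-edge.

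A non-edge $xv$ contributes a constant times $\exp(c_n\sigma_x\sigma_v)$, where $c_n=O(1/n)$. As the remaining types vary, the product of these factors changes by a factor of at most

$$
\exp\Big(O\Big(N_k(u)\Big(N_k(u)+\Big|\sum_v\sigma_v\Big|\Big)\Big/n\Big)\Big),
$$

which tends to one in probability. Define $\mathbb P'$ by resampling the remaining types without the non-edge factors, and then drawing the labels as usual.

Each choice of an edge is a function of earlier observations. So the likelihood of a transcript, given $u$, $G$, $\sigma$ and the private randomness, is

$$
\prod_{xy\text{ read}}\pi(L_{xy})\,\frac{1+\theta(L_{xy})\sigma_x\sigma_y}{1+\theta_0\sigma_x\sigma_y}.
$$

Bayes' rule gives the claim. ∎

*Proof of Lemma 2.* We first recall the tree bound of [5]. Under a broadcast measure, the conditional mean $m$ of the root, given the types at a fixed depth, satisfies

$$
\mathbb Em^2\le\sum_P\Theta(P),\tag{13}
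$$

where $P$ ranges over the paths from the root to that depth. This follows by induction. Crossing an edge $e$ multiplies the mean by $\theta_e$. Merging two branches whose means have absolute values $x$ and $y$ gives conditional second moment

$$
\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le x^2+y^2,
$$

with value $1$ when $xy=1$.

Now condition only on $B_k(u)$ and its correlations $(\theta_e)$. Up to $o(1)$, the types on this ball follow the broadcast measure. For $\mathcal F_0$, this is the local limit. In the other case, it holds given the previous transcript, by freeness. That transcript determines the new batch, and conditioning on the new labels inside the ball merely updates the $\theta_e$.

Thus (13) applies. For $x$ at distance $R$ from $u$, it bounds the conditional second moment of $m^{(k)}_{u,x}$ by $(T_\Theta^{(k-R)}\mathbf 1)_x$. For each $\delta>0$, the vertices where this bound exceeds $\delta$ have expected density $o_k(1)$. By (2), so does their $R$-neighborhood. Since $N_R(u)$ is tight, (8) follows.

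Next condition on all of $\mathcal F$ and on the types at distance at least $k$ from $u$. By Lemma 1, up to $o(1)$, the law of the types on $B_R(u)$ is the broadcast measure tilted by

$$
\prod_{x:\operatorname{dist}(u,x)=R}\big(1+m^{(k)}_{u,x}\sigma_x\big).
$$

By (8), this law is within $o_k(1)$ of the broadcast measure in expected total variation.

The $k$-balls of $h$ independent uniform vertices are a.a.s. disjoint. Apply the last statement to each ball in turn, conditionally on the types in the previous ones, and let $k\to\infty$. This proves that $\mathcal F$ is free. ∎

## Appendix B: Proof of Lemma 3

Fix $s$ and positive integers $p,h$. Put $V_g=(T^{(s)}_{\phi/d}\mathbf 1)_g$ and $Z=\frac1n\sum_gV_g^p$. Then $\mathbb EZ^h=\mathbb E\prod_{l\le h}V_{g_l}^p$, where $g_1,\dots,g_h$ are independent uniform vertices.

Expand this product as a sum over tuples with $p$ paths from each $g_l$. Since $\phi_e/d\le1$, a tuple whose union has edge set $H$ contributes at most $\prod_{e\in H}\phi_e/d$. Take conditional expectations given $\mathcal F_{j-1},\dots,\mathcal F_0$ in turn. Freeness yields

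$$
\mathbb EZ^h\le\mathbb E\sum_{\text{tuples}}d^{-|H|}+o(1).
$$

In a Poisson($d$) Galton–Watson tree, the shape of a $p$-tuple of paths from the root is determined by the depths at which pairs of paths separate. There are at most $(s+1)^{p^2}$ shapes. A shape with $l$ edges occurs $d^l$ times in expectation. Hence

$$
\limsup_n\mathbb EZ^h\le(s+1)^{p^2h}\qquad\text{for every }h.
$$

It follows that $Z\le2(s+1)^{p^2}$ a.a.s.

Since $(T^{(s)}_{w^2}\mathbf 1)_g\le(\lambda')^sV_g$, the fraction of vertices with $(T^{(s)}_{w^2}\mathbf 1)_g>\lambda^s$ is a.a.s. at most $2(s+1)^{p^2}(\lambda'/\lambda)^{ps}$. Let $\beta_s$ be the minimum of this bound over $p$. It decays faster than every exponential. ∎

## Appendix C: Proof of Lemma 4

### C.1 Orienting small subgraphs

Put $c=\max(a,b)$ and $C_0=2e^3c^2$. For fixed $R\ge1$, a.a.s. every set of $v\le C_0^{-R}n$ vertices spans at most $(1+1/R)v$ edges. Indeed, the probability that some set of size $v$ violates this is at most

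$$
\Big(\frac{en}v\Big)^v\Big(\frac{ecv}n\Big)^{(1+1/R)v}\le\Big(e^3c^2(v/n)^{1/R}\Big)^v.
$$

This bound is at most $2^{-v}$ and tends to zero for each fixed $v$, so its sum tends to zero.

Let $H$ be a subgraph with at most $C_0^{-R}n$ vertices. By Hall's theorem, $R$ copies of each edge of $H$ can be assigned to its endpoints so that no vertex receives more than $R+1$ copies. This assignment is a bipartite multigraph between $E(H)$ and $V(H)$, of maximum degree at most $R+1$. By König's theorem, it splits into $R+1$ matchings. Each edge of $H$ is unmatched in exactly one of them. So every path of length $R$ in $H$ has all its edges matched in at least one matching.

For a given matching, direct each matched edge away from the vertex it is matched to. Each vertex $x$ then has at most one out-neighbor $\psi(x)$. Hence a fully matched path $x_0,\dots,x_R$ has a *turning point*: for some $i$, all its edges point toward $x_i$, and

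$$
\psi^i(x_0)=x_i=\psi^{R-i}(x_R).
$$

### C.2 A norm bound at good vertices

We claim that there is a constant $C_1$ such that, for each fixed $s\ge1$, the following holds a.a.s. For every $y\ge0$ and every set $U$ of vertices that are good at scale $s$,

$$
\big\|\mathbf 1_UT_w^{(R_s)}y\big\|\le2^{-s}\|y\|+C_1^s\sqrt{|U|/n}\;\bar y.\tag{14}
$$

Write $R=R_s$. Let $X=\{x:y_x>C_2^s\,\bar y\}$, so that $|X|\le C_2^{-s}n$. At most $(2d)^R$ paths of length $R$ start at a good vertex, and $w\le1$. So the part of $y$ outside $X$ gives the second term of (14), with $C_1=C_2(2d)^{K+1}$.

Let $\Gamma$ be the set of paths of length $R$ from $U$ to $X$. If the constant $C_2$ is large enough, (2) shows that their union has at most $C_0^{-R}n$ vertices. Section C.1 therefore applies to this union.

A vertex $g$ on a path in $\Gamma$ splits the path into two *legs* starting at $g$. Cut a leg into blocks of length $s$, starting from $g$, with a shorter remainder at the end. Every block starts within distance $R$ of the path's good endpoint. Every full block except possibly the first starts within distance $Ks$ of it.

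Sum $w^2$ block by block. The first block and the remainder each contribute at most $(2d)^s$, and every other block contributes at most $\lambda^s$. Thus, for all $g$ and $i$,

$$
\sum_{\text{legs }P\text{ of length }i\text{ from }g}w(P)^2\le(2d/\lambda)^{2s}\lambda^i.\tag{15}
$$

Fix a matching and a position $i$. Consider the paths in $\Gamma$ that are fully matched and turn at position $i$. Such a path is determined by its two endpoints. Among those that turn at the vertex $g$, let $A_g$ be the set of initial vertices and $A'_g$ the set of final vertices. Because $\psi$ is a function, the sets $A_g$ are pairwise disjoint, and so are the sets $A'_g$.

Let $z\ge0$. By (15) and two applications of Cauchy–Schwarz, the sum of $z_{\mathrm{start}(P)}\,w(P)\,y_{\mathrm{end}(P)}$ over these paths is at most

$$
(2d/\lambda)^{2s}\lambda^{R/2}\sum_g\Big(\sum_{u\in A_g}z_u^2\Big)^{1/2}\Big(\sum_{x\in A'_g}y_x^2\Big)^{1/2}\le(2d/\lambda)^{2s}\lambda^{R/2}\,n\,\|z\|\,\|y\|.
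$$

There are $(R+1)^2\le(K+2)^{2s}$ choices of matching and position. By (9), the sum over all of $\Gamma$ is at most $2^{-s}n\|z\|\|y\|$. Taking the supremum over $z$ proves (14).

### C.3 Contraction

By lightness and (2), the fraction of vertices that are not good at scale $s$ is a.a.s. at most $\beta'_s$, for a sequence $\beta'_s$ that decays faster than every exponential. So $|U_s|\le\beta'_{s-1}n$ for $s>s_0$. Redefine $\beta'_{s_0-1}=1$, so that this also holds for $s=s_0$. Put

$$
\Phi_k=\limsup_n\mathbb E\|y^{(k)}\|^2,\qquad \Xi_k=\limsup_n\mathbb E\big(\overline{y^{(k)}}\big)^2.
$$

Then $\Xi_k\le\Phi_k<\infty$. Hypothesis (b) and (14) give, as $k\to\infty$,

$$
\Phi_k\le2D\sum_{s\ge s_0:\,R_s<k}\Big(4^{-s}\,\Phi_{k-R_s}+C_1^{2s}\beta'_{s-1}\,\Xi_{k-R_s}\Big)+o(1).\tag{16}
$$

The constant $\Lambda=2D\sum_{s\ge s_0}C_1^{2s}\beta'_{s-1}$ is finite and does not depend on $\epsilon_0$.

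We now bound $\Xi_k$ using the size of $S$. By (2), the fraction of vertices whose $R$-ball contains an edge of $S$ is at most $Cd^R\sqrt{2\epsilon_0}$. Use Cauchy–Schwarz on these vertices. On the others, use (a) together with $\overline{T_1^{(R)}y}\le\|N_R\|\,\|y\|$. For $k>R$, this gives a.a.s.

$$
\overline{y^{(k)}}\le CD(\vartheta d)^R\,\|y^{(k-R)}\|+\big(Cd^R\sqrt{2\epsilon_0}\big)^{1/2}\,\|y^{(k)}\|.
$$

Since $\vartheta d<1$, we can choose first $R$ large and then $\epsilon_0$ small so that

$$
\Xi_k\le\frac{\Phi_{k-R}+\Phi_k}{8\Lambda}\qquad(k>R).
$$

Substitute this into (16). The terms containing $\Xi_l$ with $l\le R$ tend to zero as $k\to\infty$, because their coefficients lie in the tail of a convergent series. By the choice of $s_0$, we obtain

$$
\Phi_k\le\sum_{l=1}^{k-1}c_l\,\Phi_{k-l}+o(1),\qquad c_l\ge0,\qquad \sum_{l\ge1}c_l\le\tfrac14+\tfrac14.
$$

By induction, $(\Phi_k)$ is bounded. Taking upper limits gives $\limsup_k\Phi_k\le\frac12\limsup_k\Phi_k$, so $\Phi_k\to0$. ∎
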